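\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\nubar}{\nu^{\mathrm{bar}}}

\title{A short proof of the barycenter characterization\\ of fair regression under unawareness}
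\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Divol and Gaucher on least-squares regression under demographic parity, when a binary sensitive attribute cannot be used for prediction. The theorem states that the optimal fair regression function exists, is unique, and is given by the transport maps of a barycenter problem. We prove it under the original hypotheses by an exchange argument: two individuals with the same group probabilities can swap their predictions without affecting fairness. The proof needs no Kantorovich duality, no differentiability of potentials and no measurable selection. Its existence and uniqueness part applies unchanged to any finite number of groups. We also give a short proof of the companion theorem relating fair regression to nested fair classifiers.
\end{abstract}

\section{Introduction}

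\subsection{Motivation}

Demographic parity asks that a prediction have the same distribution in every group of a population. If the predictor may read the group label, the best way to achieve this is to match quantiles across groups. In the \emph{unawareness framework} the label is hidden, so a single function of the remaining features has to serve all groups. The set of fair functions is in general not convex, and it is not clear that a best one exists.

Divol and Gaucher \cite{DG} settled this question for two groups, using the dual theory of optimal transport. Our purpose is to show that their theorem follows from an elementary fact: putting two predictions in the same order as their targets lowers the squared error.

\subsection{Problem statement}

Consider a feature $X$ in an arbitrary measurable space $\cX$, a sensitive attribute $S\in\{1,2\}$ with $p_s=\P(S=s)>0$, and a real response $Y$ with $\E[Y^2]<\infty$.

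\begin{definition}[Fair regression]
A measurable function $f:\cX\to\R$ is \emph{fair} if $f(X)$ is independent of $S$. It is an \emph{optimal fair regression function} if, in addition, it minimizes $\cR_{sq}(f)=\E[(Y-f(X))^2]$ among fair functions.
\end{definition}

\paragraph{Notation} We write $a_\pm=\max(\pm a,0)$. For a measure $\rho$, we write $T\sharp\rho$ for its image by a map $T$, and $w\cdot\rho$ for the measure with density $w$ with respect to $\rho$. Let $\mu$ be the law of $X$, let $\mu_s$ be its law given $S=s$, and let $\eta(x)=\E[Y\mid X=x]$.

If $\mu_1=\mu_2$, every function is fair. As in \cite{DG}, we exclude this case. The Jordan decomposition then reads $\mu_1-\mu_2=m(\mu_+-\mu_-)$, where $m>0$ and $\mu_+,\mu_-$ are mutually singular probability measures. Set
\[
\Delta=\frac1m\Big(\frac{\mathrm d\mu_1}{\mathrm d\mu}-\frac{\mathrm d\mu_2}{\mathrm d\mu}\Big),\qquad H=\eta(X),\qquad D=\Delta(X),
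\]
so that $\mu_\pm=\Delta_\pm\cdot\mu$. We have $\E[H^2]<\infty$ and $\E[D]=0$, and $D$ is bounded because $p_s\mu_s\le\mu$. The law of $(H,D)$ is denoted by $\lambda$.

\subsection{Related work}

\paragraph{Fair regression} When $S$ is available, the optimal fair function was described through a Wasserstein barycenter in \cite{CDHOP,LLR}. Under unawareness, the use of $\mu_\pm$ goes back to \cite{CS}. The barycenter problem below, Assumption~\ref{ass}, and Theorems~\ref{thm:main} and~\ref{thm:nested} are due to Divol and Gaucher \cite{DG}. Our references to their statements and proofs are to the arXiv version.

Their proof of the main theorem first converts the barycenter problem, by gluing, into a transport problem between two planar measures. It then takes an optimal Kantorovich potential and reads the predictor from a partial derivative of this potential. Finally, it covers the points where the derivative fails to exist by countably many measurable graphs, using Castaing's theorem and a projection theorem for Borel sets with compact sections. The extension to penalized fairness in \cite{GDFGL} also concerns two groups, and also goes through a transport problem between planar measures.

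\paragraph{Fair classification} The form of the optimal unaware fair classifier is known, see \cite{MW,GSC,DG}. Writing the squared loss as a mixture of cost-sensitive losses is classical \cite{Sch}, and a discrete version was applied to fair regression in \cite{ADW}.

\paragraph{Borrowed techniques} Randomized predictions make the risk and the fairness constraint linear. This is used in \cite{ADW,CHT} for predictions on a finite grid. The exchange of two points is the usual proof of the rearrangement inequality and of the monotonicity of optimal plans on the line \cite[Chapter~2]{San}. Far more general exchange principles under linear constraints appear in \cite{Zaev,BG}. Proving uniqueness by averaging two plans is also standard \cite[Chapter~1]{San}. We carry out each of these arguments in full. Our contribution is the observation that one exchange, performed \emph{conditionally on $D$}, replaces the whole dual analysis of \cite{DG}.

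\subsection{Outline and contribution}

Section~\ref{sec:tools} lists the textbook facts that we use. Section~\ref{sec:main} proves the following result.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Under a non-atomicity assumption, there is exactly one optimal fair regression function. It depends on $x$ only through $(\eta(x),\Delta(x))$, and it transports two planar measures optimally to their unique barycenter.
\end{theorem}

The idea is as follows. A best \emph{randomized} fair prediction $Z$ exists by compactness. Fairness involves only the law of $(D,Z)$, so individuals with the same $D$ may swap predictions, and optimality forces $Z$ to be ordered like $H$ among them. The event $\{Z\ge y\}$ is therefore decided by comparing $H$ with a threshold $F_y(D)$, except in case of a tie. The assumption says precisely that ties have probability zero.

The same argument handles more than two groups (Corollary~\ref{cor:groups}), a case left open in \cite{DG}. Section~\ref{sec:nested}, which is not needed for the main theorem, recovers the equivalence between fair regression and nested fair classification.

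\section{A short list of standard tools}\label{sec:tools}

\paragraph{Weak compactness} A sequence of probability measures on $\R^k$ with bounded second moments has a weakly convergent subsequence. If $\pi_n\to\pi$ weakly and $u\ge0$ is continuous, then $\int u\dd\pi\le\liminf_n\int u\dd\pi_n$. See \cite{Kal}.

\paragraph{Conditional laws and supports} A random vector has a conditional law $\pi_d$ given the value $d$ of another random vector, and $d\mapsto\pi_d(A)$ is Borel for each Borel set $A$ \cite{Kal}. The support of a probability measure on $\R^k$ is a closed set of full mass. An open set has positive mass if and only if it meets the support.

\paragraph{Transport costs} Let $\rho,\nu$ be probability measures on Polish spaces and let $c\ge0$ be a continuous cost. Then $\OT_c(\rho,\nu)\in[0,\infty]$ is the infimum of $\int c\dd\gamma$ over \emph{plans} $\gamma$, that is, measures with marginals $\rho$ and $\nu$. This infimum is attained, again by weak compactness \cite[Theorem~4.1]{Vil}. A plan is \emph{induced by the map} $T$ if it equals $(\mathrm{id},T)\sharp\rho$.

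\section{Fair regression and the barycenter problem}\label{sec:main}

\subsection{Statement of the theorem}

Let $\Omega=\{(h,d)\in\R^2:d\ne0\}$, and let $\bmu_\pm=(\eta,\Delta)\sharp\mu_\pm$. Since $\mu_\pm=\Delta_\pm\cdot\mu$, these probability measures on $\Omega$ satisfy
\begin{equation}\label{eq:density}
\bmu_\pm=d_\pm\cdot\lambda .
\end{equation}
For $\x=(h,d)\in\Omega$ and $z\in\R$, let $\bc(\x,z)=(h-z)^2/|d|$. The barycenter problem is to minimize
\[
\cB(\nu)=\OT_{\bc}(\bmu_+,\nu)+\OT_{\bc}(\bmu_-,\nu)
\]
over all probability measures $\nu$ on $\R$.

\begin{assumption}\label{ass}
For every Borel function $F:\R\setminus\{0\}\to\R$, the graph $\{(F(d),d):d\neq0\}$ is null for $\bmu_+$ and $\bmu_-$.
\end{assumption}

By \eqref{eq:density}, this means that
\begin{equation}\label{eq:noties}
\P\big(H=F(D),\ D\ne0\big)=0\quad\text{for every Borel function }F.
\end{equation}
Here $F$ may take the values $\pm\infty$, since $H$ is finite.

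\begin{theorem}[{\cite[Theorem~4]{DG}}]\label{thm:main}
Under Assumption~\ref{ass}, $\cB$ has a unique minimizer $\nubar$. Each of the two problems $\OT_{\bc}(\bmu_\pm,\nubar)$ has a unique optimal plan, and this plan is induced by a map $\f_\pm$. Up to $\mu$-null sets, there is a unique optimal fair regression function, namely
\[
f^*(x)=\begin{cases}
\f_+(\eta(x),\Delta(x))&\text{if }\Delta(x)>0,\\
\f_-(\eta(x),\Delta(x))&\text{if }\Delta(x)<0,\\
\eta(x)&\text{if }\Delta(x)=0.
\end{cases}
\]
\end{theorem}

\subsection{The best randomized prediction is deterministic}

For measurable $f$ and bounded measurable $\varphi$, the definitions of $\eta$ and $\Delta$ give
\begin{align}
\cR_{sq}(f)&=\E[(Y-H)^2]+\E[(H-f(X))^2],\label{eq:risk}\\
m\,\E[D\,\varphi(f(X))]&=\E[\varphi(f(X))\mid S=1]-\E[\varphi(f(X))\mid S=2].\label{eq:fair}
\end{align}
We now replace $f(X)$ by an arbitrary real random variable $Z$. Let $\cK$ be the set of laws $\pi$ of triples $(H,D,Z)$ such that $(H,D)\sim\lambda$ and
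\begin{equation}\label{eq:constraint}
\E[D\,\varphi(Z)]=0\quad\text{for all bounded continuous }\varphi:\R\to\R .
\end{equation}
Let $J(\pi)=\E[(H-Z)^2]$. The set $\cK$ is convex and $J$ is affine.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, $J$ has a unique minimizer $\pi^*$ on $\cK$, and $J(\pi^*)<\infty$. Moreover, $\pi^*$ is the law of $(H,D,\f^*(H,D))$ for a real Borel function $\f^*$ with $\f^*(h,0)=h$.
\end{proposition}

\begin{proof}
\textbf{Step 1: existence.} The choice $Z=0$ satisfies \eqref{eq:constraint} and has finite cost. Along a minimizing sequence, the law of $(H,D)$ is fixed and $\E[Z^2]\le2\E[H^2]+2\E[(H-Z)^2]$ is bounded, so a subsequence converges weakly. The limit has marginal $\lambda$, and it satisfies \eqref{eq:constraint} because $D$ is bounded. It is a minimizer by lower semicontinuity of $J$.

\medskip
\textbf{Step 2: the exchange.} Let $\pi$ be any minimizer, and let $\pi_d$ be the conditional law of $(H,Z)$ given $D=d$. Draw $D$, then draw $(H,Z)$ and $(H',Z')$ independently from $\pi_D$. Swap the two predictions on the event $A=\{(H-H')(Z-Z')<0\}$: that is, let $(W,W')=(Z',Z)$ on $A$, and $(W,W')=(Z,Z')$ elsewhere. Pointwise,
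\begin{align*}
D\varphi(W)+D\varphi(W')&=D\varphi(Z)+D\varphi(Z'),\\
(H-W)^2+(H'-W')^2&=(H-Z)^2+(H'-Z')^2+2(H-H')(Z-Z')\ones_A .
\end{align*}
By symmetry, $(H,D,W)$ and $(H',D,W')$ have the same law $\tilde\pi$. Since $H$ and $Z$ are square integrable, we may take expectations, and we obtain
\[
\tilde\pi\in\cK\qquad\text{and}\qquad J(\tilde\pi)=J(\pi)+\E[(H-H')(Z-Z')\ones_A].
\]
Minimality forces $\P(A)=0$. As $A$ is defined by an open condition, for almost every value $d$ of $D$ we have
\begin{equation}\label{eq:monotone}
(h-h')(z-z')\ge0\quad\text{for all }(h,z),(h',z')\in\supp\pi_d .
\end{equation}

\textbf{Step 3: every minimizer is deterministic.} For $y\in\Q$, define
\[
F_y(d)=\sup\{h:\ (h,z)\in\supp\pi_d\text{ for some }z<y\}\in[-\infty,+\infty].
\]
This function is Borel, because $F_y(d)>r$ if and only if $\pi_d\big((r,\infty)\times(-\infty,y)\big)>0$. Almost surely, $Z<y$ implies $H\le F_y(D)$ by definition, and $Z\ge y$ implies $H\ge F_y(D)$ by \eqref{eq:monotone}. Ties are excluded by \eqref{eq:noties}. Hence, almost surely on $\{D\ne0\}$, we have $Z\ge y\iff H>F_y(D)$ for all $y\in\Q$, and so
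\[
Z=\sup\{y\in\Q:\ H>F_y(D)\}.
\]
On $\{D=0\}$, replacing $Z$ by $H$ does not affect \eqref{eq:constraint}, so minimality gives $Z=H$ almost surely there. Thus $Z=\f^*(H,D)$ almost surely, where $\f^*(h,0)=h$ and $\f^*(h,d)=\sup\{y\in\Q:h>F_y(d)\}$ for $d\neq0$, with infinite values replaced by $0$.

\medskip
\textbf{Step 4: uniqueness.} The average of two minimizers is a minimizer. By Step~3, it is concentrated on the graph of a function of $(h,d)$. Both minimizers are then concentrated on this graph. They have the same marginal $\lambda$, so they are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to translate Proposition~\ref{prop} into the terms of the two problems.

\paragraph{The regression problem} Let $\pi^f$ be the law of $(H,D,f(X))$. By \eqref{eq:fair}, $f$ is fair if and only if $\pi^f\in\cK$. By \eqref{eq:risk}, $\cR_{sq}(f)$ equals $J(\pi^f)$ plus a finite constant. The function $f^*=\f^*(\eta,\Delta)$ satisfies $\pi^{f^*}=\pi^*$, so it is fair and optimal. Any other optimal fair $f$ also satisfies $\pi^f=\pi^*$, which gives $f(X)=\f^*(H,D)$ almost surely.

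\paragraph{The barycenter problem} By \eqref{eq:density}, the constraint \eqref{eq:constraint} for $\pi^*$ says that $\f^*\sharp\bmu_+=\f^*\sharp\bmu_-$. Call this measure $\nubar$. The plans induced by $\f^*$ give, using \eqref{eq:density} again,
\begin{equation}\label{eq:upper}
\cB(\nubar)\le\int\bc(\x,\f^*(\x))\dd\bmu_+(\x)+\int\bc(\x,\f^*(\x))\dd\bmu_-(\x)=J(\pi^*).
\end{equation}
Conversely, take any $\nu$ and any optimal plans $\gamma_\pm$ from $\bmu_\pm$ to $\nu$, and set
\[
\pi=|d|^{-1}\cdot(\gamma_++\gamma_-)+\ones\{d=0\}\cdot\pi^* .
\]
By \eqref{eq:density}, the $(h,d)$-marginal of $\pi$ is $\lambda$. The two measures $d_\pm\cdot\pi=\gamma_\pm$ have the same $z$-marginal, so \eqref{eq:constraint} holds and $\pi\in\cK$. Since $z=h$ on $\{d=0\}$ under $\pi^*$, we get
\[
\cB(\nu)=J(\pi)\ge J(\pi^*).
\]
Together with \eqref{eq:upper}, this shows that $\nubar$ minimizes $\cB$, with value $J(\pi^*)$. If $\nu$ is any minimizer, then $\pi=\pi^*$ by uniqueness, so $\gamma_\pm=d_\pm\cdot\pi^*=(\mathrm{id},\f^*)\sharp\bmu_\pm$. Hence $\nu=\nubar$, and the optimal plans are unique and induced by $\f_\pm=\f^*|_\Omega$. \qed

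\subsection{More than two groups}

In this subsection only, let $S$ take values in $\{1,\dots,K\}$, each with positive probability. Let $\Delta=(\frac{\mathrm d\mu_s}{\mathrm d\mu}-1)_{s\le K}$ and $D=\Delta(X)\in\R^K$. Up to sign, this is the vector used in \cite{CHT}.

\begin{corollary}\label{cor:groups}
If \eqref{eq:noties} holds for this $D$, then there is a unique optimal fair regression function up to $\mu$-null sets, and it has the form $\f^*(\eta,\Delta)$.
\end{corollary}

\begin{proof}
The $s$-th coordinate of $\E[D\varphi(f(X))]$ is $\E[\varphi(f(X))\mid S=s]-\E[\varphi(f(X))]$, so \eqref{eq:constraint} still expresses fairness. The proofs of Proposition~\ref{prop} and of the regression part of Theorem~\ref{thm:main} use only that $D$ is bounded, is centered and satisfies \eqref{eq:noties}. They apply word for word.
\end{proof}

\section{Links with fair classification}\label{sec:nested}

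We return to two groups and work under Assumption~\ref{ass}.

\subsection{Fair classifiers and nestedness}

For $y\in\R$ and a measurable classifier $g:\cX\to\{0,1\}$, let
\[
L_y(g)=\E\big[(y-H)\big(g(X)-\ones\{H\ge y\}\big)\big].
\]
The integrand is nonnegative. We call $g$ \emph{optimal at level $y$} if it is fair and minimizes $L_y$ among fair classifiers. When $Y\in\{0,1\}$, this is the same as optimality for the cost-sensitive risk
\[
y\,\P(Y=0,\,g(X)=1)+(1-y)\,\P(Y=1,\,g(X)=0)=(1-y)\E[Y]+\E[(y-H)g(X)].
\]

By \eqref{eq:fair}, $g$ is fair if and only if $\E[Dg(X)]=0$. Let $g_y^\kappa=\ones\{\eta\ge y+\kappa\Delta\}$, and let $I(y)$ be the set of $\kappa\in\R$ for which $g_y^\kappa$ is fair. This set is nonempty, since $\kappa\mapsto\E[Dg_y^\kappa(X)]$ is continuous by \eqref{eq:noties} and tends to $\mp1$ as $\kappa\to\pm\infty$. For $\kappa\in I(y)$ and any fair $g$,
\begin{align*}
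L_y(g)-L_y(g_y^\kappa)&=\E\big[(y+\kappa D-H)\big(g(X)-g_y^\kappa(X)\big)\big]\\
&=\E\big[\,|y+\kappa D-H|\,\ones\{g(X)\ne g_y^\kappa(X)\}\big].
\end{align*}
Thus $g_y^\kappa$ is optimal at level $y$. By \eqref{eq:noties}, every classifier that is optimal at level $y$ agrees with it $\mu$-almost everywhere on $\{\Delta\ne0\}$.

\begin{definition}[Nestedness \cite{DG}]
The problem is \emph{nested} if one can choose $\kappa(y)\in I(y)$ for every $y\in\R$ in such a way that, for $\mu$-almost every $x$, the map $y\mapsto g_y^{\kappa(y)}(x)$ is nonincreasing.
\end{definition}

\subsection{Thresholding the optimal regression function}

The next statement gathers Theorem~5, Corollary~1 and Proposition~6 of \cite{DG}.

\begin{theorem}\label{thm:nested}
The problem is nested if and only if $\ones\{f^*\ge y\}$ is optimal at level $y$ for every $y\in\R$. In that case, $f^*(x)=\sup\{y:g_y^{\kappa(y)}(x)=1\}$ for $\mu$-almost every $x$. When $Y\in\{0,1\}$, it suffices to consider the levels $y\in(0,1)$.
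\end{theorem}

\begin{proof}
\textbf{Step 1: nestedness is sufficient.} The identity $(z-h)^2=2\int_h^z(y-h)\dd y$ and Tonelli's theorem give, for every measurable $f:\cX\to[-\infty,\infty]$,
\begin{equation}\label{eq:layers}
\E[(H-f(X))^2]=2\int_\R L_y(\ones\{f\ge y\})\dd y .
\end{equation}
Suppose that the classifiers $g_y=g_y^{\kappa(y)}$ are nested, and let $f=\sup\{y\in\Q:g_y=1\}$. For almost every $x$, monotonicity gives $g_y(x)=\ones\{f(x)\ge y\}$ for all real $y\ne f(x)$. In particular, the supremum may equally be taken over $\R$.

For $y$ outside the countable set of atoms of $f(X)$, the classifier $\ones\{f\ge y\}$ therefore equals $g_y$ almost everywhere, and is optimal at level $y$. Each $\ones\{f^*\ge y\}$ is fair, so \eqref{eq:layers} yields
\[
\E[(H-f(X))^2]\le\E[(H-f^*(X))^2]<\infty .
\]
Thus $f$ is almost everywhere finite. It is fair, because $\mu_1(f\ge y)=\mu_2(f\ge y)$ for a dense set of $y$. By Theorem~\ref{thm:main}, $f=f^*$ almost everywhere. Optimality of $\ones\{f^*\ge y\}$ extends to the remaining levels, since $y\mapsto L_y(\ones\{f^*\ge y\})-L_y(g)$ is left-continuous for each $g$.

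\medskip
\textbf{Step 2: nestedness is necessary.} Suppose that $\ones\{f^*\ge y\}$ is optimal at every level, and pick any $\kappa(y)\in I(y)$. For each $y$, we have $g_y^{\kappa(y)}=\ones\{f^*\ge y\}$ almost everywhere on $\{\Delta\ne0\}$. Hence, for $y<y'$, the set
\[
V_{y,y'}=\{(h,d)\in\Omega:\ y'+\kappa(y')d\le h<y+\kappa(y)d\}
\]
is $\lambda$-null, and its interior misses $\Sigma=\supp\lambda$. Monotonicity fails at $x$ exactly when $(\eta(x),\Delta(x))$ lies in the union $V$ of these sets.

If $(h,d)\in V\cap\Sigma$, then the segment $(h,r]\times\{d\}$ lies in the interior of some $V_{y,y'}$ for some rational $r>h$. It therefore misses $\Sigma$, so that
\[
h=G_r(d),\qquad\text{where } G_r(d)=\sup\{h'\le r:(h',d)\in\Sigma\}.
\]
Each $G_r$ is upper semicontinuous because $\Sigma$ is closed. Thus $V\cap\Sigma$ is covered by countably many Borel graphs, and $V$ is contained in a $\lambda$-null set by \eqref{eq:noties}.

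\medskip
\textbf{Step 3: binary responses.} If $Y\in\{0,1\}$, clipping $f^*$ to $[0,1]$ preserves fairness and does not increase the risk. By uniqueness, $f^*\in[0,1]$ almost everywhere. Hence $L_y(\ones\{f^*\ge y\})=0$ for $y\le0$ and for $y>1$. Optimality at $y=1$ follows from optimality on $(0,1)$ by left-continuity.
\end{proof}

\section{Conclusion and future work}

The characterization of Divol and Gaucher rests on a single invariance: fairness is unchanged when predictions are permuted among individuals with the same value of $\Delta$. Having two groups matters only for rewriting the relaxed problem as a barycenter problem.

Like the original proof, ours gives no closed formula for $f^*$ outside the nested case. The exchange in Step~2 of Proposition~\ref{prop} is quantitative, however: it bounds the expected size of the inversions of any fair prediction by its excess risk. It would be interesting to derive from this a stability estimate for $f^*$ when $\eta$ and $\Delta$ are learned from data.

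\end{document}
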